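\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bG}{\mathbf{G}}

\title{The FedDisco Bound: A Short Proof with One Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the main theorem of FedDisco (Ye et al., 2023), which bounds the optimization error of federated averaging with arbitrary aggregation weights. The difficulty in such a bound is the effect of local training. The existing proof passes from gradient errors to squared distances, then to local gradient norms, and then back to squared distances. We observe that this loop is unnecessary. In root mean square, the accumulated change of a client's gradient obeys a linear recursion of its own, which a one-line induction solves. This gives a short, self-contained proof under the same assumptions and the same learning-rate condition, with constants that are equal or better. The FedDisco paper defines its weight-mismatch constant in two ways. We prove the theorem with the definition used in its proof, and show that it is false with the other.
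\end{abstract}

\section{Introduction}

In federated learning (FL), a server repeatedly averages models that clients have trained on their own data \citep{fedavg}. The averaging weights are usually proportional to dataset sizes. FedDisco \citep{feddisco} also takes into account the discrepancy between each client's category distribution and the global one. Its weights are derived from an optimization bound that holds for every choice of weights \citep[Theorem 4.5]{feddisco}.

Most of the work in proving this bound concerns one question: how much do a client's gradients change during a round? The original proof follows FedNova \citep{fednova}. It bounds the change by the squared distances that the local model travels. It bounds these by the gradient norms along the local trajectory, and bounds those by the squared distances again. The resulting inequality has the unknown on both sides and must be solved.

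We avoid this loop by splitting the local update before taking any norm. A client's displacement consists of its initial gradient, the sampling noise, and the accumulated gradient change. The first two parts are orthogonal in mean square, so their sum is easy to bound. The third is the quantity we want. The triangle inequality therefore gives a recursion in this quantity alone.

Our contributions are the following:
\begin{enumerate}
\item We prove the FedDisco bound with one scalar induction in place of three nested estimates;
\item The same proof gives a sharper bound, which remains informative at learning rates where the original denominator is no longer positive;
\item We show by example that a factor $K$, present in the appendix of \citet{feddisco} but missing from their main text, cannot be dropped.
\end{enumerate}

\section{Background of Federated Learning}

There are $K$ clients. Client $k$ has a differentiable objective $F_k$ on a common Euclidean space, a relative dataset size $n_k\ge0$, an aggregation weight $p_k\ge0$ and a discrepancy level $d_k\ge0$, where $\sum_k n_k=\sum_k p_k=1$. The global objective is $F=\sum_k n_kF_k$. Fix an initial model $\bw^{(0,0)}$, a learning rate $\eta>0$ and integers $\tau,T\ge1$. Round $t=0,\dots,T-1$ has three steps:
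\begin{enumerate}
\item Every client starts from the global model, $\bw_k^{(t,0)}=\bw^{(t,0)}$;
\item For $r=0,\dots,\tau-1$, client $k$ sets $\bw_k^{(t,r+1)}=\bw_k^{(t,r)}-\eta\, g_k(\bw_k^{(t,r)}|\xi_k^{(t,r)})$;
\item The server forms $\bw^{(t+1,0)}=\sum_k p_k\bw_k^{(t,\tau)}$.
\end{enumerate}
Here $g_k$ is a stochastic gradient, and the mini-batches $\xi_k^{(t,r)}$ are drawn independently.

\section{Theoretical Analysis}

This section states the bound and then compares the two proofs.

\subsection{Optimization Error Upper Bound}

We use the four assumptions of \citet{feddisco}. Each holds for all clients and at all points.

\begin{assumption}[Smoothness]\label{ass:smooth}
$\|\nabla F_k(\bx)-\nabla F_k(\by)\|\le L\|\bx-\by\|$.
\end{assumption}

\begin{assumption}[Lower Bound]\label{ass:lower}
$F(\bw)\ge F_{inf}$.
\end{assumption}

\begin{assumption}[Unbiased Gradient and Bounded Variance]\label{ass:noise}
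$\E_\xi\, g_k(\bw|\xi)=\nabla F_k(\bw)$ and $\E_\xi\|g_k(\bw|\xi)-\nabla F_k(\bw)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{ass:diss}
$\|\nabla F_k(\bw)\|^2\le\|\nabla F(\bw)\|^2+Bd_k$, where $B>0$.
\end{assumption}

\begin{theorem}[Optimization bound for arbitrary aggregation weights]\label{thm:main}
Suppose that Assumptions \ref{ass:smooth}--\ref{ass:diss} hold and $\eta L\le\frac1{2\tau}$. Put
\[
A=2\tau(\tau-1)\eta^2L^2,\qquad W_D=2K\sum_{k=1}^K(n_k-p_k)^2 .
\]
Then
\begin{equation}\label{eq:sharp}
\begin{aligned}
\frac{1-A-W_D}{T}\sum_{t=0}^{T-1}\E\|\nabla F(\bw^{(t,0)})\|^2
\le{}&\underbrace{\frac{2[F(\bw^{(0,0)})-F_{inf}]}{\tau\eta T}}_{S_1}
+\underbrace{\frac{W_DB}{K}\sum_k d_k}_{S_2}
+\underbrace{2L\eta\sigma^2\sum_k p_k^2}_{S_3}\\
&+\underbrace{2(\tau-1)\sigma^2L^2\eta^2}_{S_4}
+\underbrace{AB\sum_k p_kd_k}_{S_5}.
\end{aligned}
\end{equation}
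In particular, whenever the denominator below is positive,
\begin{equation}\label{eq:disco}
\min_{0\le t<T}\E\|\nabla F(\bw^{(t,0)})\|^2
\le\frac{(1-A)(S_1+S_2+S_3)+S_4+2S_5}{1-3A-W_D(1-A)}.
\end{equation}
\end{theorem}
\begin{proof}
The complete proof is in Appendices \ref{app:prelim}--\ref{app:lemma}.
\end{proof}

Inequality \eqref{eq:disco} is Theorem 4.5 of \citet{feddisco}, term for term, with two clarifications. First, their statement leaves the positivity of the denominator implicit. It is needed, since the left side and the numerator are nonnegative. Second, their main text prints $W_D$ without the factor $K$, whereas their proof and their derivation of the weights (Appendices C.2 and C.5 there) include it. We use the latter definition, because the statement without $K$ is false; see Appendix \ref{app:K}.

\subsection{Discussions}

\textbf{Simplicity.} Both proofs consist of a descent step and an estimate for local training. Our descent step is the one in \citet{fednova} and \citet{feddisco}, written compactly, and we claim no novelty for it. The simplification is in the estimate for local training, Lemma \ref{lem:key}. Table \ref{tab:compare} shows what it removes. The lemma needs no separate bound on the distances travelled or on the gradient norms at intermediate local models.

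\begin{table}[ht]
\centering
\caption{The estimate for local training in the two proofs. The names $N_4,N_5,N_6$ are those of \citet[Appendix C.2]{feddisco}.}
\label{tab:compare}
\medskip
\small
\begin{tabular}{lll}
\toprule
 & Original proof & Lemma \ref{lem:key}\\
\midrule
Quantities estimated & three ($N_4,N_5,N_6$) & one\\
Uses of $\|\bx+\by\|^2\le2\|\bx\|^2+2\|\by\|^2$ & two & none (triangle inequality)\\
Uses of Jensen's inequality & two & none\\
Final step & sum, rearrange, divide by $1-A$ & one-line induction\\
Numbered lines & eighteen & three\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Tightness.} The factors $1-A$ in \eqref{eq:disco} come from solving the circular inequality, and our argument does not produce them. It also halves the last term. For example, take $p_k=n_k$, $\eta L=\frac1{2\tau}$ and $\tau\ge3$. Then $\frac13\le A<\frac12$, so \eqref{eq:disco} does not apply, while the coefficient $1-A-W_D$ in \eqref{eq:sharp} exceeds $\frac12$.

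\section{Related Works}

Treating a round of FL as one biased gradient step is standard; \citet[Section 3.1]{unreasonable} review this approach. We know of no proof of \eqref{eq:disco} with its stated constants other than the original one. However, many works estimate the effect of local training, and they fall into two groups.

\subsection{Bounds on Squared Distances}

SCAFFOLD \citep{scaffold} and \citet{reddi} derive a recursion for the squared distance between the local and global models. They use Young's inequality with a parameter depending on $\tau$, and then bound a geometric sum. FedNova \citep{fednova} and FedDisco instead sum the squared distances and solve for the sum. Squared distances remain the tool in recent work, such as \citet[Lemma D.10]{morishita} and \citet[Lemma 6]{abc}. Both of these lemmas assume a smaller learning rate than Theorem \ref{thm:main} allows.

In contrast, our recursion is for the error that enters the descent step. It has no parameter to tune and no geometric sum to bound.

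\subsection{Bounds on the Accumulated Gradient Change}

The closest idea is in \citet[Lemma 3]{xiang23}, who attribute their lemma to a companion work. They bound the unsquared norm of the same accumulated change that we study. Their clients reuse one sample throughout a round, so the bound concerns a deterministic trajectory and does not cover fresh noise at each step. For fresh noise, \citet[Lemma 5]{xiang24} return to Jensen's inequality and squared distances. They bound the left side of \eqref{eq:key} below by $\tau\eta^2L^2(4\sigma^2+16\tau\|\bG_k\|^2)$ when $\eta L\le\frac1{4\tau}$, which is too weak to give \eqref{eq:disco}. See also \citet[Lemma 15]{xiang26}.

Lemma \ref{lem:key} keeps the unsquared viewpoint in the presence of fresh noise. Its tools, Minkowski's inequality and a discrete Gr\"onwall-type induction, are classical. Our contribution is to apply them to this quantity, with an induction hypothesis that fits the whole range $\eta L\le\frac1{2\tau}$.

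\section{Conclusions}

The FedDisco bound follows from the usual descent inequality and one scalar recursion for the accumulated gradient change. This route removes the circular estimate from the original proof and improves its constants, without adding any assumption.

\appendix

\section{Theoretical Analysis}

\subsection{Preliminaries}\label{app:prelim}

The gradients are Lipschitz and the noise has bounded variance, so all iterates are square integrable and all expectations below are finite.

Fix a round $t$, and let $\E_t$ be the expectation conditional on the earlier rounds. Write $\bw=\bw^{(t,0)}$, $\bw_k^r=\bw_k^{(t,r)}$, $\bG=\nabla F(\bw)$ and $\bG_k=\nabla F_k(\bw)$. Under $\E_t$, the vectors $\bw$, $\bG$ and $\bG_k$ are constants. Define
\begin{align*}
\text{Sampling Noise:}\quad &\bz_k^s=g_k(\bw_k^s|\xi_k^{(t,s)})-\nabla F_k(\bw_k^s),\\
\text{Accumulated Gradient Change:}\quad &\be_k^r=\sum_{s=0}^{r-1}\big(\nabla F_k(\bw_k^s)-\bG_k\big).
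\end{align*}
In this notation, local training reads
\begin{equation}\label{eq:split}
\bw-\bw_k^r=\eta\Big(r\bG_k+\sum_{s=0}^{r-1}\bz_k^s+\be_k^r\Big).
\end{equation}

Order the mini-batches of the round by step, and by client within a step. By Assumption \ref{ass:noise}, each $\bz_k^s$ has mean zero given the earlier mini-batches. It is therefore orthogonal in mean square to constants and to all earlier noises. Expanding the square gives, for any constant vector $\bx$ and constant scalars $c_{k,s}$,
\begin{equation}\label{eq:orth}
\E_t\Big\|\bx+\sum_{k,s}c_{k,s}\bz_k^s\Big\|^2\le\|\bx\|^2+\sigma^2\sum_{k,s}c_{k,s}^2 .
\end{equation}

The theorem rests on one lemma, which is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{ass:smooth} and \ref{ass:noise}, if $\eta L\le\frac1{2\tau}$, then every client satisfies
\begin{equation}\label{eq:key}
\E_t\|\be_k^\tau/\tau\|^2\le(\tau-1)\eta^2L^2\big(\sigma^2+\tau\|\bG_k\|^2\big).
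\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

Take $r=\tau$ in \eqref{eq:split} and average with the weights $p_k$. Since $\bG=\sum_k n_k\bG_k$, we get $\bw^{(t+1,0)}=\bw-\tau\eta(\bG+\bv+\bz)$, where
\[
\bv=\sum_k(p_k-n_k)\bG_k+\sum_k p_k\frac{\be_k^\tau}{\tau},
\qquad
\bz=\sum_k\sum_{s=0}^{\tau-1}\frac{p_k}{\tau}\bz_k^s .
\]
The gradient of $F$ is $L$-Lipschitz, so $F(\by)\le F(\bw)+\langle\bG,\by-\bw\rangle+\frac L2\|\by-\bw\|^2$ for all $\by$. Hence
\begin{align}
\frac{2}{\tau\eta}\big(\E_tF(\bw^{(t+1,0)})-F(\bw)\big)
&\le\E_t\big[-2\langle\bG,\bG+\bv\rangle+2\tau\eta L\|\bG+\bv\|^2+2\tau\eta L\|\bz\|^2\big]\label{eq:d1}\\
&\le-\|\bG\|^2+\E_t\|\bv\|^2+S_3,\label{eq:d2}
\end{align}
where \eqref{eq:d1} uses $\E_t\bz=0$ and $\|\bx+\by\|^2\le2\|\bx\|^2+2\|\by\|^2$. In \eqref{eq:d2}, we use $2\tau\eta L\le1$ on the middle term, and $\E_t\|\bz\|^2\le\frac{\sigma^2}{\tau}\sum_kp_k^2$ from \eqref{eq:orth} on the last. Next,
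\begin{align}
\E_t\|\bv\|^2
&\le\frac{W_D}{K}\sum_k\|\bG_k\|^2+2\sum_kp_k\,\E_t\|\be_k^\tau/\tau\|^2\label{eq:v1}\\
&\le(W_D+A)\|\bG\|^2+S_2+S_4+S_5,\label{eq:v2}
\end{align}
where \eqref{eq:v1} splits the square in the same way and applies Cauchy--Schwarz to each of the two sums in $\bv$, and \eqref{eq:v2} uses Lemma \ref{lem:key} and then Assumption \ref{ass:diss}.

Insert \eqref{eq:v2} into \eqref{eq:d2}, take full expectations and average over $t=0,\dots,T-1$. The left side telescopes, and by Assumption \ref{ass:lower} it is at least $-S_1$. This proves \eqref{eq:sharp}.

To obtain \eqref{eq:disco}, multiply \eqref{eq:sharp} by $1-A\in(\frac12,1]$. The right side is then at most the numerator in \eqref{eq:disco}. On the left, the average is at least the minimum, and $(1-A)(1-A-W_D)\ge1-3A-W_D(1-A)$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{app:lemma}

Put $u_r=(\E_t\|\be_k^r\|^2)^{1/2}$ and $c=\eta L(\sigma^2+\tau\|\bG_k\|^2)^{1/2}$. Smoothness gives $\|\be_k^{r+1}-\be_k^r\|\le L\|\bw-\bw_k^r\|$. Therefore, for $1\le r<\tau$,
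\begin{align}
u_{r+1}&\le u_r+\eta L\Big(\sqrt{r^2\|\bG_k\|^2+r\sigma^2}+u_r\Big)\label{eq:r1}\\
&\le\Big(1+\frac1{2r}\Big)u_r+c\sqrt r,\label{eq:r2}
\end{align}
where \eqref{eq:r1} uses \eqref{eq:split}, \eqref{eq:orth} and the triangle inequality for the norm $(\E_t\|\cdot\|^2)^{1/2}$, and \eqref{eq:r2} uses $r\le\tau$ and $\eta L\le\frac1{2\tau}$.

We claim that $u_r\le c\,r\sqrt{r-1}$ for $1\le r\le\tau$. This holds for $r=1$ because $\be_k^1=0$. If it holds for some $r<\tau$, then
\begin{equation}
u_{r+1}\le c\big(r+\tfrac12\big)\sqrt{r-1}+c\sqrt r\le c\,(r+1)\sqrt r,
\end{equation}
since $(r+\frac12)^2(r-1)=r^3-\frac34r-\frac14\le r^3$. The case $r=\tau$ of the claim is \eqref{eq:key}. \qed

\subsection{Further Analysis of the Factor $K$}\label{app:K}

This subsection is not part of the proof. It shows that \eqref{eq:disco} fails if $W_D$ is replaced by $2\sum_k(n_k-p_k)^2$.

Take $K=6$ clients on the real line, with $n_k=\frac16$, exact gradients, and
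\[
\big(F_k(w),\,d_k,\,p_k\big)=
\begin{cases}
(2\sin w,\ 1,\ 0), & k=1,2,3,\\
(0,\ 0,\ \tfrac13), & k=4,5,6.
\end{cases}
\]
These are the FedDisco weights $p_k\propto\max\{n_k-ad_k+b,0\}$ with $a=1$ and $b=0$. The global objective is $F(w)=\sin w$. All four assumptions hold with $L=2$, $F_{inf}=-1$, $\sigma=0$ and $B=3$, since $4\cos^2w\le\cos^2w+3$.

Let $\tau=1$, $\eta=\frac14$ and $w^{(0,0)}=0$. The clients with positive weight never move, so the global model stays at $0$ and the left side of \eqref{eq:disco} equals $1$. With the replaced constant we have $W_D=\frac13$, $A=0$, $S_1=8/T$, $S_2=\frac12$ and $S_3=S_4=S_5=0$. The denominator is $\frac23$, so the right side equals $\frac34+\frac{12}{T}$. This is less than $1$ for every $T>48$.

\end{document}
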